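# Minimum Age of Information in Downlink Systems with Common and Individual Information: Between Broadcast and Unicast

Claude

*Autonomous unpublished manuscript*

**Abstract.** A base station sends Poisson status updates of rate $\lambda$ to $N$ identical user equipments (UEs). Each update has a common part and one individual part per UE, so that at a fixed coding rate a packet for $k<N$ UEs takes time $a+bk$. Tang, Yang, Sadeghi, and Zhou determined which of two fixed strategies, one broadcast and one unicast, has the lower average age of information (AoI). We optimize over all causal policies that send such packets, with arbitrary grouping, waiting, and preemption. With the other parameters fixed, the minimum average AoI is $bN/2+\sqrt{2abN}+a+1/\lambda+O(N^{-1/2})$, and round robin over $\Theta(\sqrt N)$ groups attains this expansion. For error-free links and $\lambda=\infty$, the minimum is exactly $\min_{1\le m\le N}(a+bN/m)(1+m/2)$, provided that a minimizer divides $N$ and that either there is no processing overhead or $bN\ge8a$. Without errors or overhead, and for every finite $\lambda$, both pure broadcast and pure unicast are strictly suboptimal when the ratio of individual to common information lies strictly between $1/(N-1)$ and $N-1$.

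**Index Terms.** Age of information, multiuser downlink, joint encoding, multicast scheduling, converse bounds.

## I. Introduction

Factory automation and vehicular networks rely on a base station (BS) to keep many user equipments (UEs) informed of a changing state. The updates are short, so headers, link setup, and finite blocklength effects [1] account for much of their cost. Freshness is measured by the age of information (AoI), which is the time since the newest update held by a UE was generated [2].

Optimal multiuser scheduling is best understood when each packet serves one user. Kadota et al. [3] gave a lower bound for all policies in slotted broadcast networks. Jiang et al. [4] showed that round robin is optimal among arrival-independent policies, and asymptotically optimal among all policies. Exact optima are also known for noiseless multi-antenna broadcast channels with separate updates for each user [5], [6]. For a single source, optimal preemption was studied in [7], [8], and optimal blocklength schedules in [9].

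When the UEs need correlated information, one packet can serve several of them. Following their study of joint encoding [10], Tang, Yang, Sadeghi, and Zhou [11] derived the average AoI of five broadcast and unicast strategies. Their selection theorem [11, Theorem 4] compares the two non-preemptive strategies when block errors are negligible. Broadcast wins if the information ratio $\alpha$ is below a threshold, which equals $(2N+1)/(3N\rho)$ as $\lambda\to\infty$ and $(N+1)/(2N\rho)$ as $\lambda\to0$. Here $\rho\le1$ reflects the unicast overhead. They concluded that unicast suits large systems.

Intermediate group sizes have also been considered. Chan, Pan, and Liang [12] and Zou et al. [13] examined how many short packets should be encoded jointly, and the grouping strategy below follows their idea. Al-Habob et al. [14] scheduled unicast and multicast packets by metaheuristics and learning. Batch sizes of order $\sqrt N$ are familiar from machine scheduling with setup times [15].

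These AoI studies of joint transmission evaluate or tune particular strategies. To our knowledge, none gives a matching converse for policies that choose their groups adaptively. We supply such converses for identical UEs, a fixed coding rate, and the common and individual information model of [11]. Our contributions are as follows.

- For every fixed $\lambda$, we determine the minimum average AoI, which grows linearly in $N$, to within an additive $O(N^{-1/2})$. This holds with block errors at any fixed coding rate below capacity.
- For error-free links and $\lambda=\infty$, we find the exact minimum when the best number of groups divides $N$. Otherwise we find it within a factor $1+1/(2N)$. This requires that there be no processing overhead or that $bN\ge8a$.
- We replace the comparison of two strategies by conditions for optimality among all policies. Without errors or overhead and for $\lambda=\infty$, broadcast is optimal if $\alpha\le2/(N+1)$, and for even $N$ only then. Unicast can be optimal only if $\alpha>1-4/N$. We prove necessary conditions of the same order for every finite $\lambda$. We also show that restricting the BS to broadcast and unicast packets costs a factor tending to $\min\{3,1+a/b\}$ on error-free links.

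Section II gives the model, and Section III analyzes the minimum average AoI. Section IV treats scheme selection, Section V gives numerical values, and Section VI concludes.

## II. System Model

### A. System Description

A BS serves UEs $U_1,\dots,U_N$, where $N\ge2$. Updates are generated by a Poisson process of rate $\lambda\in(0,\infty]$. The value $\lambda=\infty$, called zero-waiting in [11], means that a fresh update is always available.

As in [11, Sec. IV-B], an update has $L_{\rm co}>0$ common bits and $L_{\rm id}>0$ individual bits per UE. The information ratio is

$$\alpha=\frac{N\beta+1}{N(\beta+1)},\qquad \beta=\frac{L_{\rm id}}{L_{\rm co}}.$$

A packet addressed to $k$ UEs carries the $L_{\rm co}+kL_{\rm id}$ bits that they need from one update, at coding rate $R$. It refreshes only these UEs, and only on completion. Schemes that split the information for one UE among several streams, such as rate splitting [16], are outside the model.

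In [11], a unicast packet incurs a processing time $M_{\rm L}\ge0$ and a broadcast packet does not. We charge $M_{\rm L}$ once for every packet other than a broadcast. With

$$a=\frac{L_{\rm co}}R+M_{\rm L},\qquad b=\frac{L_{\rm id}}R,\qquad B=Nb,$$

the serving times are

$$s(k)=a+kb\quad(k<N),\qquad s(N)=M=a+B-M_{\rm L}.\tag{1}$$

Thus $B<M\le a+B$. In the notation of [11], $\rho=1-M_{\rm L}/(a+b)$ and $M=\alpha\rho N(a+b)$.

### B. Transmission Policies

The BS serves at most one packet at a time. A *policy* decides when to start a packet, which UEs it addresses, which available update it carries, and whether to abort it. An aborted packet is lost. Decisions may be randomized and may depend on the whole past.

All five strategies of [11] are policies. We refer to three of them: non-preemptive broadcast (BRNP), non-preemptive unicast (DNP), and unicast with preemption in buffer (DPB).

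The *group round robin* strategy GRR($m$) divides the UEs into $m$ fixed groups whose sizes differ by at most one. It serves the groups cyclically without idling or aborting. Each packet carries the newest update, even if that update has been sent before.

### C. Formulation of AoI

Let $u_n(t)$ be the generation time of the newest update held by $U_n$, with $u_n(0)=0$. Define

$$\Delta_n(t)=t-u_n(t),\qquad \bar\Delta(t)=\frac1N\sum_{n=1}^N\Delta_n(t),\qquad \Delta=\limsup_{T\to\infty}\frac1T\,\mathbb E\int_0^T\bar\Delta(t)\,dt.$$

The minimum average AoI $\Delta^*$ is the infimum of $\Delta$ over all policies. We write $A(t)$ for the age of the newest update at the BS, so that $\mathbb EA(t)\to1/\lambda$.

Links are error-free unless stated otherwise, as in [11, Theorem 4]. When block errors are included, they are independent across packets and independent of the generation process. Our lower bounds on $\Delta$ then remain valid, even with feedback. Indeed, an error-free BS can simulate the errors and send the same packets, and no age becomes larger.

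## III. Analysis of the Minimum Average AoI

For $m\ge1$, define

$$\Gamma_m=\Big(a+\frac Bm\Big)\Big(1+\frac m2\Big)=a+\frac B2+\frac{am}2+\frac Bm .\tag{2}$$

Let $\Gamma=\min_{1\le m\le N}\Gamma_m$, and let $m^*$ be any minimizer. By the arithmetic–geometric mean inequality,

$$\Gamma\ge\Gamma_0:=a+\frac B2+\sqrt{2aB}.$$

We begin with the AoI of the GRR strategy.

**Theorem 1.** *For $2\le m\le N$ and $r=N \bmod m$,*

$$\Delta_{{\rm GRR}(m)}=\frac1\lambda+\Gamma_m+\frac{b\,r(m-r)}{mN},\tag{3}$$

*and $\Delta_{{\rm GRR}(1)}=1/\lambda+3M/2$. A block error rate $\epsilon_n$ adds $M_{\rm T}\epsilon_n/(1-\epsilon_n)$ to the average AoI of $U_n$, where $M_{\rm T}$ is the cycle length.*

*Proof.* Let $U_n$ belong to a group of size $k$. Its age is the sum of four terms:

- the time since the last packet of its group ended, with mean $M_{\rm T}/2$;
- $M_{\rm T}$ times the number of failures since its last success, a number with mean $\epsilon_n/(1-\epsilon_n)$;
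- the serving time $s(k)$;
- the value of $A$ when its last successful packet started.

The last term has limiting mean $1/\lambda$, since that starting time is independent of the generation process. For $m\ge2$, we have $M_{\rm T}=am+B$, and the squared group sizes sum to $(N^2+r(m-r))/m$. Averaging over the UEs gives (3). For $m=1$, we have $M_{\rm T}=M$. ∎

The next theorem shows that, for $\lambda=\infty$, changing the groups over time cannot improve on $\Gamma$.

**Theorem 2.** *Suppose that $M_{\rm L}=0$ or $B\ge8a$. Then every policy satisfies $\Delta\ge\Gamma$, for every $\lambda$. If $\lambda=\infty$, then*

$$\Gamma\le\Delta^*\le\Delta_{{\rm GRR}(m^*)}\le\Big(1+\frac{m^*}{2N^2}\Big)\Gamma .\tag{4}$$

*If moreover $m^*$ divides $N$, then $\Delta^*=\Gamma$ and GRR($m^*$) is optimal.*

*Proof.* See Appendix B. ∎

For finite $\lambda$, the GRR strategy pays an extra $1/\lambda$. A policy may try to recover this loss by waiting, preempting, or adapting the group size to the generation times. In a large system it can recover only a vanishing part.

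**Theorem 3.** *Suppose that $B\ge8a$ and $\lambda<\infty$. Every policy satisfies*

$$\Delta\ge\Gamma_0+\frac1\lambda-\frac{15\,(a+1/\lambda)}{\lambda\sqrt{aB/2}}.\tag{5}$$

*Proof.* See Appendix C. ∎

**Corollary 1.** *Fix $L_{\rm co}$, $L_{\rm id}$, $R$, $M_{\rm L}$, and $\lambda\in(0,\infty]$. As $N\to\infty$,*

$$\Delta^*=\frac{bN}2+\sqrt{2abN}+a+\frac1\lambda+O(N^{-1/2}).\tag{6}$$

*The strategy GRR($m$) with $m=\lceil\sqrt{2B/a}\rceil$ attains (6), and $\Delta_{{\rm GRR}(m)}/\Delta^*=1+O(N^{-1/2})$ uniformly in $\lambda$. These statements also hold with block errors on Gaussian links of fixed capacity greater than $R$.*

*Proof.* Theorems 2 and 3 give the lower bound in (6). For the stated $m$,

$$\Gamma_m-\Gamma_0=\frac{a}{2m}\Big(m-\sqrt{2B/a}\Big)^2\le\frac a{2m},$$

and the last term of (3) is at most $bm/(4N)$. Both are $O(N^{-1/2})$.

The packets have blocklength $\Theta(\sqrt N)$. Below capacity, the block error rate decays exponentially in the blocklength, both for good codes and in the normal approximation [1] used in [11]. By Theorem 1, errors therefore add only $O(N)e^{-\Omega(\sqrt N)}$.

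For the uniform statement, note that updates generated after time $t-kb$ reach fewer than $k$ UEs by time $t$. The $k$th smallest age at time $t$ is thus at least $kb+A(t-kb)$. Hence $\Delta^*\ge1/\lambda+B/2$, and (3) exceeds this by $O(\sqrt N)$. ∎

## IV. Transmission Scheme Selection

### A. Broadcast and Unicast Packets Only

We first keep the two packet types of [11] and let the BS mix them freely.

**Theorem 4.** *For every $\lambda$ and $M_{\rm L}$, a policy that sends only broadcast and unicast packets satisfies*

$$\Delta\ge\min\Big\{\frac{3M}2,\ \frac{(N+2)(a+b)}2\Big\}.\tag{7}$$

*For $\lambda=\infty$, pure broadcast is optimal within this class if and only if $\alpha\le(N+2)/(3N\rho)$. Otherwise pure unicast is optimal within this class.*

*Proof.* See Appendix D. ∎

The two values in (7) are the zero-waiting AoI of BRNP and DPB found in [11], so the new part is the converse. By Theorem 1, the bound is attained to within $1/\lambda$ for every $\lambda$. Comparing it with (6), the best AoI in this class divided by $\Delta^*$ tends to $\min\{3,1+a/b\}$ as $N\to\infty$.

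### B. Arbitrary Groups

We next ask when either scheme is optimal among all policies.

**Corollary 2.** *Let $\lambda=\infty$.*

1. *Broadcast, that is, GRR(1), is optimal if $B\le a+M_{\rm L}$. It is not optimal if $N$ is even and $B>a+3M_{\rm L}$, or if $N$ is odd and $(1-N^{-2})B>a+3M_{\rm L}$.*
2. *Let $M_{\rm L}=0$. Unicast, that is, GRR($N$), is optimal if $\beta\ge N^2/(4N-2)$. It is not optimal if $\beta<N/4$.*

*In particular, for $M_{\rm L}=0$ and even $N$, broadcast is optimal if and only if $\alpha\le2/(N+1)$.*

*Proof.* Shortening the serving times cannot increase $\Delta^*$, since the BS can idle for the difference. If $B\le a+M_{\rm L}$, then $a\ge M/2$, and so $s(k)\ge\frac M2(1+k/N)$ for all $k$. Theorem 2, applied with $a=B=M/2$ and no overhead, gives $\Delta^*\ge3M/2$. Under the other conditions of part 1, Theorem 1 shows that GRR(2) beats GRR(1).

For part 2, take $a+b$ as the unit of time. We claim that

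$$k\big(N+1-s(k)\big)^2\le N^2s(k),\qquad1\le k\le N.$$

Equality holds at $k=1$. For $k\ge2$, the claim is equivalent to $N^2a\le kb(2N-(k-1)b)$. The right side is at least $kb(2N-k+1)\ge(4N-2)b$, so the claim holds when $\beta\ge N^2/(4N-2)$. Inequality (9) of Appendix A with $H=N+1$ now gives $\Delta\ge N/2+1=\Gamma_N$. Finally, Theorem 1 gives $\Delta_{{\rm GRR}(N-1)}-\Delta_{{\rm GRR}(N)}=2b/N-a/2$, which is negative for $\beta<N/4$. ∎

For finite $\lambda$, both schemes are suboptimal over a similar range, whatever packet management they use.

**Theorem 5.** *Let $\lambda<\infty$.*

1. *If $(N-k)(kb-a)>NM_{\rm L}$ for some $1\le k<N$, the infimum of $\Delta$ over broadcast-only policies is strictly greater than $\Delta^*$.*
2. *If $b<(N-1)a$, the infimum of $\Delta$ over unicast-only policies is strictly greater than $\Delta^*$.*

*For $M_{\rm L}=0$, both conclusions hold whenever $1/(N-1)<\beta<N-1$, or equivalently*

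$$\frac{2N-1}{N^2}<\alpha<1-\frac{N-1}{N^2}.$$

*Proof.* See Appendix E. ∎

For $M_{\rm L}=0$ and $N\ge4$, this interval contains both limiting thresholds of [11]. At those thresholds, the choice is therefore between two suboptimal schemes.

## V. Numerical Results

Table I evaluates the formulas for error-free links with $\lambda=\infty$, $L_{\rm co}=64$, $L_{\rm id}=36$, $R=0.8$, and $M_{\rm L}=20$. These values give $a=100$ and $b=45$. In every row, Theorem 2 gives $\Delta^*$ exactly.

**Table I. Average AoI in channel uses**

| $N$ | DNP | DPB | BRNP | $\Delta^*$ | $m^*$ |
|---|---|---|---|---|---|
| 20 | 2972.5 | 1595 | 1470 | 975 | 4 |
| 30 | 4422.5 | 2320 | 2145 | 1295 | 5 |
| 100 | 14572.5 | 7395 | 6870 | 3300 | 10 |
| 240 | 34872.5 | 17545 | 16320 | 6970 | 15 |

The rule of [11] selects BRNP in all four cases. By Theorem 4, no mixture of broadcast and unicast packets does better. Optimal grouping lowers the AoI by 34% at $N=20$ and by 57% at $N=240$.

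## VI. Conclusion

For identical UEs with common and individual information and a fixed coding rate, we proved converses that cover arbitrary grouping, waiting, and preemption. With the other parameters fixed, round robin over $\Theta(\sqrt N)$ groups is optimal up to a vanishing additive term. It is exactly optimal under the conditions of Theorem 2 when $\lambda=\infty$ and $m^*$ divides $N$.

We have not determined the exact minimum at finite $N$ and finite $\lambda$. For $\lambda=\infty$, it remains open in general when no minimizer $m^*$ divides $N$, and when $M_{\rm L}>0$ and $a+M_{\rm L}<B<8a$.

## Appendix A: Sample-Path Bounds

Fix a sample path and a large $T$. Number the packets completed in $[0,T]$ by $j=1,\dots,J$. Packet $j$ addresses a fraction $x_j$ of the UEs, which we call its *mass*. It lasts $s_j$, ends at $t_j$, and carries an update of age $A_j$ when it starts. Put

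$$K(\theta,t)=\sum_jx_j\mathbf 1\{\theta\le t_j-s_j-A_j,\ t_j\le t\}.$$

For $\theta>0$, the fraction of UEs with $u_n(t)\ge\theta$ is at most $K(\theta,t)$. Since $\Delta_n(t)=\int_0^t\mathbf 1\{u_n(t)<\theta\}d\theta$,

$$\int_0^T\bar\Delta(t)\,dt\ge\iint_{0<\theta<t<T}\big(1-K(\theta,t)\big)_+\,d\theta\,dt.\tag{8}$$

Restrict the integral to $t-\theta\le H$, where $H\le T$, and drop the positive part. Each packet is then counted on at most a triangle, and

$$\int_0^T\bar\Delta(t)\,dt\ge HT-\frac{H^2}2-\frac12\sum_jx_j(H-s_j-A_j)_+^2 .\tag{9}$$

We also need a periodic form of (8). Set every $A_j$ to zero. Insert fictitious broadcast packets into the gaps left by the completed packets until every gap is shorter than $M$. Both changes can only increase $K$. Regard each remaining gap as a *block* of mass zero and each packet as a block, and repeat the resulting sequence with period $T$.

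There is a constant $c$, depending only on the system parameters, such that every interval of length $c$ contains $N$ whole packets. The integrand of (8) therefore vanishes for $t-\theta\ge c$, and extending the integral to $\theta<0$ adds at most $c^2/2$.

Now index the blocks by the integers. If $\theta$ lies in block $i$ and $t$ in block $j>i$, the integrand equals

$$\kappa_{ij}=\Big(1-\sum_{i<l<j}x_l\Big)_+$$

almost everywhere. It equals one if both lie in the same block. Hence, for any $\gamma$,

$$\int_0^T\bar\Delta(t)\,dt\ge\gamma T+\Phi_\gamma-\frac{c^2}2,\qquad \Phi_\gamma=\sum_{j\in\text{period}}\Big(\frac{s_j^2}2-\gamma s_j+\sum_{i<j}s_is_j\kappa_{ij}\Big).\tag{10}$$

To prove $\Delta\ge\gamma$, it suffices to prove $\Phi_\gamma\ge0$. For large $T$, the mass $z$ of one period is at least two, so $\kappa$ vanishes between a block and its periodic copies. Every modification below is applied to a block and to all its copies.

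## Appendix B: Proof of Theorem 2

We show that $\Phi_\Gamma\ge0$. The upper bounds then follow from Theorem 1, since the last term of (3) is at most $bm/(4N)$ and $\Gamma\ge Nb/2$.

**Step 1: Removing the broadcast exemption.** If $M_{\rm L}=0$, every packet already satisfies $s_l=a+Bx_l$. Otherwise $B\ge8a$, so $\Gamma_2<\Gamma_1$ and $m:=m^*\ge2$. Put $s=a+B/m$. We claim that

$$s(m+1)/2\le B\le M.\tag{11}$$

The first inequality is equivalent to $B\ge am(m+1)/(m-1)$. For $2\le m\le5$, this follows from $B\ge8a$. For $m\ge6$, it follows from $\Gamma_m\le\Gamma_{m-1}$, which says that $B\ge am(m-1)/2$.

Replace one broadcast block by $m$ blocks of mass $1/m$ and duration $s$. These are formal blocks, so $m$ need not divide $N$. Consider another block $l$ whose coefficient $\kappa$ with the broadcast was $q\in[0,1]$. Its term $s_lMq$ becomes $s_lf(q)$, where

$$f(q)=s\sum_{d=0}^{m-1}(q-d/m)_+ .$$

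This function is convex, $f(0)=0$, and $f(1)\le M$ by (11). Hence $f(q)\le Mq$.

The broadcast's own term was $M^2/2-\Gamma M\ge-\Gamma^2/2$. Since $\Gamma=s(m+2)/2$, the terms within the new blocks sum to

$$s^2\Big(\frac m2+\frac{m^2-1}3\Big)-\Gamma ms=-\frac{2(m+1)}{3(m+2)}\Gamma^2\le-\frac{\Gamma^2}2 .$$

No other term changes. We may thus replace all broadcasts in turn without increasing $\Phi_\Gamma$.

**Step 2: Removing the gaps.** Let $g$ be a block of mass zero. The next packet has $\kappa_{gl}=1$. Also $\sum_{l>g}x_l\kappa_{gl}\ge\int_0^1(1-y)\,dy$, because the left side is an upper Riemann sum. Hence

$$\sum_{l>g}s_l\kappa_{gl}\ge a+B/2,$$

and the same bound holds for $l<g$. The terms involving $g$ therefore total at least $s_g(2a+B-\Gamma)=s_g(\Gamma_2-\Gamma)\ge0$. Deleting $g$ changes no other term. We may now assume that every block satisfies $1/N\le x_l\le1$ and $s_l=a+Bx_l$.

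**Step 3: Windows of unit mass.** Lay the blocks on a line as consecutive intervals $I_l=[p_{l-1},p_l)$ of length $x_l$. For $y\in\mathbb R$, define $i$ and $j$ by $y\in I_i$ and $y+1\in I_j$. We call the blocks $i,\dots,j$ the *window* of $y$. From now on, let

$$m=j-i,\quad P=am+B,\quad w=x_i+\dots+x_j-1,\quad \bar x=\frac{x_i+x_j}2,\quad \delta=w-\bar x .$$

These are periodic functions of $y$, and $1\le m\le N$. Write $\langle f\rangle=\int_0^zf(y)\,dy$. Sums over all blocks or all pairs are taken per period.

Block $l$ is first in the window on a set of $y$ of length $x_l$, last on a set of length $x_l$, and interior on a set of length $1-x_l$. Two blocks $l<l'$ both belong to the window on a set of length $\kappa_{ll'}$. These facts give

$$\langle\delta\rangle=0,\qquad\langle P\rangle=\sum_ls_l,\qquad \Phi_\Gamma+\Gamma\langle P\rangle=\Big\langle\frac{(s_i+\dots+s_j)^2}2-\frac{s_i^2+s_j^2}4\Big\rangle .$$

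Substituting $s_i+\dots+s_j=P+a+Bw$, we obtain

$$\Phi_\Gamma+\Gamma\langle P\rangle=\Big\langle\frac{P^2}2+aP+aB(mw+\delta)+B^2\Big(w+\frac{w^2}2-\frac{x_i^2+x_j^2}4\Big)\Big\rangle .\tag{12}$$

**Step 4: Three inequalities.** We prove that

$$\langle m\bar x\rangle\ge\langle1\rangle,\tag{13}$$

$$\langle w^2\rangle\ge\langle x_ix_j\rangle,\tag{14}$$

$$\Big\langle\bar x-\frac{(x_i-x_j)^2}4\Big\rangle\ge\Big\langle\frac{1+2\delta}m\Big\rangle .\tag{15}$$

For (13), note that $m$ counts the endpoints $p_l$ in $(y,y+1]$. The length of $I_{l'}\cap[p_l,p_l+1]$ is $\min(x_{l'},\kappa_{ll'})$, and there is a symmetric formula to the left of an endpoint. Summing over the endpoints gives

$$2\langle m\bar x\rangle=\sum_{l<l'}\big[x_{l'}\min(x_{l'},\kappa_{ll'})+x_l\min(x_l,\kappa_{ll'})\big].$$

These lengths sum to one on each side of each endpoint, so

$$2\langle1\rangle=\sum_{l<l'}\big[x_l\min(x_{l'},\kappa_{ll'})+x_{l'}\min(x_l,\kappa_{ll'})\big].$$

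The difference is a sum of the nonnegative terms $(x_{l'}-x_l)\big(\min(x_{l'},\kappa_{ll'})-\min(x_l,\kappa_{ll'})\big)$.

For (14), put $u=y-p_{i-1}$ and $v=p_j-1-y$, so that $w=u+v$. Consider a maximal interval, of length $h$, on which $(i,j)$ is constant. There $u$ and $v$ sweep $[u_0,u_0+h]$ and $[v_0,v_0+h]$, where

$$u_0=(p_{j-1}-1-p_{i-1})_+,\qquad v_0=(p_j-1-p_i)_+,\qquad w=u_0+v_0+h.$$

The arguments of the two positive parts differ by $x_j-x_i$, so $|u_0-v_0|\le|x_i-x_j|$. The mean of $3u^2+3v^2$ over the interval is

$$2w^2+(u_0-v_0)^2-2u_0v_0-h(u_0+v_0)\le2w^2+(x_i-x_j)^2 .$$

Integrating block by block gives $\langle3u^2+3v^2\rangle=2\sum_lx_l^3=\langle x_i^2+x_j^2\rangle$. Inequality (14) follows.

For (15), the $m$ numbers $\bar x,x_{i+1},\dots,x_{j-1}$ sum to $1+\delta$. By the Cauchy–Schwarz inequality,

$$\frac{x_i^2+x_j^2}2+\sum_{i<l<j}x_l^2-\frac{(x_i-x_j)^2}4\ge\frac{(1+\delta)^2}m\ge\frac{1+2\delta}m .$$

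The first two terms integrate to $\sum_l\big(x_l^3+(1-x_l)x_l^2\big)=\langle\bar x\rangle$, which proves (15).

**Step 5: Conclusion.** Insert (13)–(15) into (12), using $w=\bar x+\delta$ and $\langle\delta\rangle=0$:

$$\Phi_\Gamma+\Gamma\langle P\rangle\ge\Big\langle\frac{P^2}2+aP+aB(1+m\delta)+B^2\frac{1+2\delta}m\Big\rangle=\Big\langle P\Gamma_m+2B\delta\Big(\Gamma_m-a-\frac B2\Big)\Big\rangle .$$

Since $\langle\delta\rangle=0$, the constant $a+B/2$ may be replaced by $\Gamma$. Therefore

$$\Phi_\Gamma\ge\big\langle(\Gamma_m-\Gamma)\big(am+B(1+2\delta)\big)\big\rangle .$$

The first factor is nonnegative because $1\le m\le N$. The second is positive because $2\bar x\le1+w$ implies $1+2\delta\ge w\ge0$. ∎

## Appendix C: Proof of Theorem 3

Let $\tau=\sqrt{aB/2}$. If $\lambda\tau<10$, the right side of (5) is below $\Gamma_0$, and Theorem 2 applies. Assume that $\lambda\tau\ge10$, and put

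$$P=B+2\tau,\qquad H=a+\tau+P+1/\lambda,\qquad\ell=\tau/4 .$$

The condition $B\ge8a$ gives $B\ge4\tau$, $a\le\tau/2$, and $P\le3B/2$. Let $W=T-\sum_js_j$ be the time not used by completed packets. Since $H-P/2=\Gamma_0+1/\lambda$, inequality (9) reads

$$\int_0^T\bar\Delta(t)\,dt\ge\Big(\Gamma_0+\frac1\lambda\Big)T-\frac{H^2}2+\sum_jD_j+\frac{PW}2,\tag{16}$$

where $2D_j=Ps_j-x_j(H-s_j-A_j)_+^2$.

**Step 1: A bound for one packet.** On $[0,\ell]$, define

$$\phi(\xi)=\tau(\xi-1/\lambda)-\tfrac12(\xi-1/\lambda)^2 .$$

Then $0\le\phi'\le1.1\tau$ and $-\tau^2/8\le\phi\le\tau^2/4$. Call a packet *short* if its serving time is below $\tau/2$, and *long* otherwise. Let $\chi_j$ be the indicator that packet $j$ is short. We claim that

$$\frac BPD_j\ge\frac{\tau^2}8\chi_j+\phi(\xi)\qquad\text{for }0\le\xi\le\min(A_j,\ell).\tag{17}$$

For a packet other than a broadcast, put $y=Bx_j$, $d=y-\tau$, and $e=\xi-1/\lambda$. Using $aB=2\tau^2$,

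$$2BD_j\ge PB(a+y)-y(P-d-e)^2=2P(d^2+ye)-y(d+e)^2 .$$

Since $y\le P$, this gives

$$\frac BPD_j\ge d^2+(\tau+d)e-\frac{(d+e)^2}2=\frac{d^2}2+\phi(\xi).$$

A short packet has $d<-\tau/2$, so (17) holds.

A broadcast packet is long and satisfies $H-M\le a+3\tau+1/\lambda\le3.6\tau$. Hence $2D_j\ge PB-13\tau^2\ge11\tau^2$, and (17) holds again.

**Step 2: Waiting for a new update.** Let $V(t)$ be the time from $t$ to the next generation. Put $\hat A(t)=\min(A(t),\ell)$ and

$$Y(t)=\min\big\{\phi(\hat A(t)),\ \phi(0)+BV(t)/4\big\}\in[-\tau^2/8,\ \tau^2/4].$$

Let $w_j$ be the time from $t_{j-1}$ to the start of packet $j$, where $t_0=0$. If $w_j<V(t_{j-1})$, then $A_j\ge\hat A(t_{j-1})$, and we use (17) with $\xi=\hat A(t_{j-1})$. Otherwise we use it with $\xi=0$. In both cases,

$$\frac BPD_j+\frac B4w_j\ge\frac{\tau^2}8\chi_j+Y(t_{j-1}).$$

Sum over $j$ and shift the index of $Y$. A short packet has $\tau^2/8+Y(t_j)\ge0$, and $\sum_jw_j\le W$. Hence

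$$\frac BP\sum_jD_j+\frac B4W\ge\sum_{j\text{ long}}Y(t_j)-\tau^2 .\tag{18}$$

**Step 3: Preemption.** A policy can bias the sum in (18) by choosing which packets to complete, so we also count aborted packets. A long packet *matures* at time $\ell$ before its scheduled end, provided that it has not been aborted by then. The maturity times $\theta_1<\theta_2<\cdots$ are stopping times. A packet has been served for at least $\ell$ when it matures, so at most $T/\ell$ packets mature in $[0,T]$.

A packet that matures by time $T-\ell$ is either completed at $\theta_h+\ell\le T$ or aborted. If it is aborted, it contributes at least $\ell$ to $W$, and $B\ell/4\ge\tau^2/4\ge Y(\theta_h+\ell)$. Adding a further $BW/4$ to (18) therefore gives

$$\frac BP\Big(\sum_jD_j+\frac{PW}2\Big)\ge\sum_{h:\,\theta_h\le T-\ell}Y(\theta_h+\ell)-\tau^2 .\tag{19}$$

**Step 4: Expectation.** The variable $Y(\theta_h+\ell)$ depends only on the generations after $\theta_h$. By the strong Markov property, it is independent of the past at $\theta_h$. In its definition, $\hat A$ is an exponential variable of rate $\lambda$ truncated at $\ell$, and $V$ is an independent exponential variable of rate $\lambda$.

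Since $\ell\ge1/\lambda$, we have $\mathbb E(\hat A-1/\lambda)^2\le1/\lambda^2$. Also $\lambda\tau\exp(-\lambda\tau/4)\le1$ for $\lambda\tau\ge10$. Thus

$$\mathbb E\phi(\hat A)\ge-\frac\tau\lambda\exp(-\lambda\tau/4)-\frac1{2\lambda^2}\ge-\frac3{2\lambda^2}.$$

The density of $V$ is at most $\lambda$, so $\mathbb E(q-BV/4)_+\le2\lambda q^2/B$ for $q\ge0$. Using $\mathbb E\hat A^2\le2/\lambda^2$, we get

$$\mathbb E\big[\phi(\hat A)-Y\big]\le\mathbb E\big(1.1\tau\hat A-BV/4\big)_+\le\frac{4.84\,\tau^2}{\lambda B}=\frac{2.42\,a}\lambda .$$

Hence $\mathbb EY\ge-\eta$, where $\eta=2.5(a+1/\lambda)/\lambda$. The sum on the right of (19) has expectation at least $-\eta T/\ell$. Substituting into (16) gives

$$\Delta\ge\Gamma_0+\frac1\lambda-\frac PB\cdot\frac{4\eta}\tau\ge\Gamma_0+\frac1\lambda-\frac{6\eta}\tau,$$

which is (5). ∎

## Appendix D: Proof of Theorem 4

Let $\gamma$ be the right side of (7). Shorten one of the two serving times until the two terms in (7) are equal. This can only lower the optimal AoI. After a change of time unit, a unicast takes $3$, a broadcast takes $M=N+2$, and $\gamma=3M/2$. We show that $\Phi_\gamma\ge0$ in (10).

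For a gap $g$, the sum $\sum_{l>g}s_l\kappa_{gl}$ is the average over $k=1,\dots,N$ of the time after $g$ needed to complete mass $k/N$. It is therefore at least

$$\frac1N\sum_{k=1}^N\min(3k,M)\ge M-\frac1N\int_{1/2}^\infty(M-3k)_+\,dk=M-\frac{(N+1/2)^2}{6N}\ge\frac\gamma2 .$$

The same holds for $l<g$. The gaps can thus be deleted as in Step 2 of Appendix B.

A unicast preceded by $N$ unicasts contributes $9/2-3\gamma+9(N+1)/2=0$ to $\Phi_\gamma$. This settles the case with no broadcasts.

Otherwise, split the sequence into segments, each consisting of $k\ge0$ unicasts followed by one broadcast. For $k\le N$, a segment contributes

$$9\Big(\frac{k^2}2-\frac1N\binom k3\Big)+6M\Big(k-\frac1N\binom k2\Big)+M^2\Big(\frac32-\frac kN\Big)-\gamma(M+3k)=\frac kN\,q(k),$$

where

$$q(k)=\frac92kN-\frac32(k-1)(k-2)+3M\Big(\frac N2-k+1\Big)-M^2 .$$

The function $q$ is concave, with $q(1)=(N-1)(N+8)/2$ and $q(N)=(N-1)(N+2)/2$. The contribution is thus nonnegative for $0\le k\le N$. For $k>N$, it equals the contribution at $k=N$. This proves (7).

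For $\lambda=\infty$, GRR(1) and GRR($N$) attain the two terms of (7). The threshold follows from $M=\alpha\rho N(a+b)$. ∎

## Appendix E: Proof of Theorem 5

Let $h_0=N(a+b)$. After a generation at time $G$, consider the delay until a UE holds an update generated at or after $G$, truncated at $h_0$. Its average over the UEs is at least $\mu=M$ under a broadcast-only policy. It is at least $\mu=(N+1)(a+b)/2$ under a unicast-only policy.

In each case, there is a packet sequence $\Sigma$ that serves all UEs within time $h_0$ and has mean delay $\mu'<\mu$:

- In part 1, serve $k$ UEs and then the other $N-k$. This gives $\mu'=a+B-(N-k)(kb-a)/N$.
- In part 2, serve one pair and then the other UEs singly. This gives $\mu'\le\mu-((N-1)a-b)/N$.

Let $\pi$ be a policy of the restricted class with $\Delta_\pi\le\Delta^*+1$. If there is none, the claim is immediate. We improve $\pi$ by an amount that does not depend on $\pi$.

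Put $Q=2N(\Delta^*+2)$, and let $X_0>h_0+M$ be chosen below. Call a generation time $G$ a *trigger* if the time $X$ since the previous generation lies in $[X_0,X_0+1]$, and all ages under $\pi$ were at most $Q$ just before that previous generation.

The new policy $\pi'$ simulates $\pi$ and copies its actions, except during an *excursion* that starts at each trigger $G$. It aborts any packet in service, sends the new update by $\Sigma$, and idles until $G+h_0$. It then broadcasts the newest update, restarting at every generation, until a broadcast is completed. At that moment all UEs hold the newest update, and $\pi'$ copies every packet that $\pi$ starts from then on. Outside excursions, no age under $\pi'$ exceeds the corresponding age under $\pi$.

The length $h$ of an excursion is independent of the past at $G$. It has a finite second moment, and its distribution depends on neither $X_0$ nor $\pi$. Since $X_0>h_0+M$, each excursion ends before the next trigger.

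At time $G+u$ in an excursion, a UE has age at most $u$ under $\pi'$ if $\Sigma$ has served it, and at most $u+X+Q$ otherwise. Under $\pi$, its age is at least $X$ until it receives an update generated at or after $G$. The excursion therefore reduces $\int\bar\Delta$ by at least

$$X\mu-(X+Q)\mu'-\frac{h^2}2\ge X_0(\mu-\mu')-Q\mu'-\frac{h^2}2 .$$

Choose $X_0$ so large that the expectation of the right side is at least one. At most one excursion is unfinished at time $T$, and it changes this estimate by at most $(X_0+1)\mu$.

By Markov's inequality, for large $T$ the expected time in $[0,T]$ during which all ages under $\pi$ are at most $Q$ is at least $T/2$. The expected number of generations that find this condition satisfied is thus at least $\lambda T/2$. For each of them, the next generation is a trigger with probability $p=e^{-\lambda X_0}(1-e^{-\lambda})$. It follows that

$$\Delta^*\le\Delta_{\pi'}\le\Delta_\pi-\lambda p/2,$$

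where $p>0$ does not depend on $\pi$. The statement for $M_{\rm L}=0$ follows by taking $k=N-1$. ∎

## References

[1] Y. Polyanskiy, H. V. Poor, and S. Verdú, "Channel coding rate in the finite blocklength regime," *IEEE Trans. Inf. Theory*, vol. 56, no. 5, 2010.

[2] S. Kaul, R. Yates, and M. Gruteser, "Real-time status: How often should one update?" in *Proc. IEEE INFOCOM*, 2012.

[3] I. Kadota, A. Sinha, E. Uysal-Biyikoglu, R. Singh, and E. Modiano, "Scheduling policies for minimizing age of information in broadcast wireless networks," arXiv:1801.01803, 2018.

[4] Z. Jiang, B. Krishnamachari, X. Zheng, S. Zhou, and Z. Niu, "Timely status update in massive IoT systems: Decentralized scheduling for wireless uplinks," arXiv:1801.03975, 2018.

[5] S. Feng and J. Yang, "Precoding and scheduling for AoI minimization in MIMO broadcast channels," arXiv:2009.00171, 2020.

[6] S. Feng, C. Gong, and W. Zhang, "Age of information in MIMO broadcast channels: A finite-state characterization," arXiv:2612.19837, 2026.

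[7] B. Wang, S. Feng, and J. Yang, "When to preempt? Age of information minimization under link capacity constraint," *J. Commun. Netw.*, vol. 21, no. 3, 2019.

[8] A. Li, Y. İnce, and E. Uysal, "Optimal preemption: Guaranteeing information freshness in mean age and beyond," arXiv:2611.26378, 2026.

[9] M. Wegener and E. A. Jorswieck, "Open-loop transmission with discrete blocklengths: Characterization of AoI-optimal schedules," arXiv:2608.02231, 2026.

[10] Z. Tang, N. Yang, P. Sadeghi, and X. Zhou, "The age of information of short-packet communications: Joint or distributed encoding?" arXiv:2111.02638, 2021.

[11] Z. Tang, N. Yang, P. Sadeghi, and X. Zhou, "Age of information in downlink systems: Broadcast or unicast transmission?" arXiv:2210.15078, 2022.

[12] T.-T. Chan, H. Pan, and J. Liang, "Age of information with joint packet coding in industrial IoT," *IEEE Wireless Commun. Lett.*, 2021.

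[13] Z. Zou, T.-T. Chan, H. Pan, and T.-M. Lok, "Age of information and energy harvesting tradeoff for joint packet coding in downlink IoT networks," in *Proc. IEEE VTC-Spring*, 2022.

[14] A. Al-Habob, H. Tabassum, and O. Waqar, "Dynamic unicast-multicast scheduling for age-optimal information dissemination in vehicular networks," arXiv:2209.13006, 2022.

[15] E. G. Coffman, M. Yannakakis, M. J. Magazine, and C. Santos, "Batch sizing and job sequencing on a single machine," *Ann. Oper. Res.*, vol. 26, 1990.

[16] Z. Zheng et al., "Towards autonomous driving with short-packet rate splitting: Age of information analysis and optimization," arXiv:2604.13691, 2026.
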